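\documentclass[12pt, reqno]{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[authoryear]{natbib}
\usepackage{enumitem}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=blue]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\sS}{\mathsf S}
\newcommand{\sA}{\mathsf A}
\newcommand{\sG}{\mathsf G}
\newcommand{\sE}{\mathsf E}
\newcommand{\vV}{\mathcal V}
\newcommand{\fF}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{Dynamic Programming with Value-Dependent Discounting}
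\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study infinite horizon dynamic programs in which the discount factor can
depend on continuation values, as well as on states and actions. The program
is assumed to be continuous, to preserve an order interval, and to admit a
first order bound that defines a marginal discount factor. We prove that the
standard optimality results hold whenever the expected discounted width of the
interval tends to zero along every solution of the utility recursion, for each
stationary policy. No global Lipschitz bound, concavity, convexity, rate or
uniformity is required. Value and policy iteration converge uniformly on
compact sets, although no iterate of the Bellman operator need be a
contraction. The condition is strictly weaker than the eventual discounting
condition of Stachurski and Zhang (2021). In additively separable models it is
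necessary for lifetime values to be independent of terminal conditions. The
proof rests on a mean value inequality over an infinite horizon.

\vspace{1em}
\noindent
{\bf Keywords:} Dynamic programming; recursive utility; endogenous discounting\\
{\bf JEL Classification:} C61, C62
\end{abstract}

\maketitle

\section{Introduction}

Discount factors in economic models vary for several reasons. They are hit by
preference shocks. They respond to choices, as in \cite{uzawa}. Under
recursive preferences they also depend on how well off the agent expects to
be, since the weight on future utility is a derivative of the aggregator
\citep{koopmans}. Epstein--Zin and risk-sensitive preferences
\citep{ez, hs} are of this third kind. Their discount factors cannot be read
off the primitives, because they involve the values that the model is supposed
to determine.

The first source of variation is treated by \cite{sz}. They bound the response
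of the aggregator to changes in continuation values by an exogenous process
$\{\beta_t\}$, and they require $\sup_z \EE_z \prod_{t<n} \beta_t < 1$ for some
$n$. Their Theorem~2.1 derives the core results of dynamic programming from
this \emph{eventual discounting} condition (see also \citealp{toda}).
\cite{psyeh} add the second source. They assume that
$|T_\sigma v - T_\sigma w| \leq D|v-w|$ for all policy operators $T_\sigma$
and all candidate values $v, w$, where the discount operator $D$ has cone
spectral radius below one.

Both theories deal with the third source by taking the worst case over all
continuation values. This can be costly, since values that maximize the
discount factor at successive dates need not be compatible with the utility
recursion. Example~\ref{eg:walk} gives a well behaved program in which
present values explode under every kernel that supplies such a global bound.

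We impose discounting only at the margin and only on solutions. Given a
stationary policy, consider an adapted process that solves its utility
recursion within an invariant order interval, and let $\beta_t$ be the marginal
discount factor along that process. When the interval has constant width, our
condition is
\begin{equation*}
    \lim_{n \to \infty} \EE_s \prod_{t=0}^{n-1} \beta_t = 0 .
\end{equation*}
The convergence can be arbitrarily slow, and its speed can depend on the
initial state $s$, the policy and the solution. Under continuity and
compactness assumptions on the primitives, we show that (i) lifetime values are
well defined, (ii) the value function is continuous and is the only solution of
the Bellman equation in the interval, (iii) optimal policies exist and are
characterized by Bellman's principle, and (iv) value and policy iteration
converge uniformly on compact sets.

The hypotheses of \cite{sz} imply ours. More generally, for differentiable
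aggregators on an invariant interval, our condition holds whenever the policy
operators are Lipschitz and eventually contracting. Within that class it is
therefore weaker than any condition that delivers contraction, including that
of \cite{psyeh}. Contraction itself is lost, and Example~\ref{eg:walk} shows
that it must be. We recover it for the Bellman operator when the state space
is compact and marginal discounting is bounded and continuous.

The new step is a mean value inequality (Theorem~\ref{t:mvt}). If a policy
operator has two ordered fixed points, then the utility recursion has a
solution between them along which almost the entire gap survives discounting,
at infinitely many dates. For one fixed horizon this is elementary calculus.
The difficulty is to find a single solution that serves for infinitely many
horizons, when the discount factors change with the solution and the set of
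solutions is not compact.

The closest uniqueness results are those of \cite{christensen} and \cite{blv},
who place spectral radius conditions on subgradients or supergradients. They
need only examine stationary solutions, but they rely on a global gradient
inequality of the kind supplied by convexity or concavity. We examine history
dependent solutions and need no such inequality. For monotone maps with
compactness properties, it is classical that two stable fixed points are
separated by an unstable one \citep{amann, dh}. Theorem~\ref{t:mvt} is a
quantitative relative of that fact without compactness.

Another literature assumes directly that terminal conditions wash out, or that
policy operators are stable, and deduces optimality. See \cite{streufert},
\cite{bertsekas}, \cite{bdm} and \cite{psyang}. In a similar spirit, \cite{blv}
trace multiple solutions of the Bellman equation to multiple recursive
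utilities. Our passage from unique lifetime values to optimality is an argument
of this known type. What we add is a discount condition that yields the
uniqueness. \cite{sp} also obtain stability without a rate, but from a global
linear bound.

Section~\ref{s:model} states the main results and Section~\ref{s:app} applies
them. Section~\ref{s:dc} asks whether the discount condition can be weakened.
Section~\ref{s:ext} gives two extensions and Section~\ref{s:c} lists open
questions. The longer proofs are in the appendix.

\section{A Dynamic Program}\label{s:model}

Functions are ordered pointwise and empty products equal one. A self-map of a
metric space is \emph{eventually contracting} if one of its iterates is a
contraction.

\subsection{Framework}

States and actions lie in separable metric spaces $\sS$ and $\sA$. The actions
available at $s$ form the set $\Gamma(s)$, and $\sG$ is the graph of $\Gamma$.
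We fix continuous functions $\ell < h$ on $\sS$, possibly unbounded, and put
\begin{equation*}
    \omega := h - \ell
    \qquad \text{and} \qquad
    \|v\| := \sup_{s \in \sS} |v(s)| / \omega(s).
\end{equation*}
Let $\vV$ be the Borel functions $v$ with $\ell \leq v \leq h$, with distance
$\|v-w\|$, and let $\vV_c$ be the continuous ones. An \emph{aggregator} is a
map $H \colon \sG \times \vV \to \RR$ such that
\begin{equation}\label{eq:mon}
    \ell(s) \leq H(s,a,v) \leq H(s,a,w) \leq h(s)
    \quad \text{whenever } v \leq w .
\end{equation}
The pair $(\Gamma, H)$ is a \emph{dynamic program}.

\subsection{Feasibility and Optimality}

A \emph{policy} is a Borel selection $\sigma$ from $\Gamma$, and $\Sigma$ is the
set of policies. The policy operators and the Bellman operator are
\begin{equation*}
    (T_\sigma v)(s) = H(s, \sigma(s), v)
    \qquad \text{and} \qquad
    (Tv)(s) = \sup_{a \in \Gamma(s)} H(s,a,v).
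\end{equation*}
The \emph{lifetime value} $v_\sigma$ is the pointwise limit of $T_\sigma^n v$,
provided that this limit exists and is the same for all $v \in \vV$. The
\emph{value function} is $v^* := \sup_{\sigma} v_\sigma$, and $\sigma$ is
\emph{optimal} if $v_\sigma = v^*$. \emph{Bellman's principle of optimality} is
the statement that $\sigma$ is optimal exactly when $T_\sigma v^* = T v^*$.

\subsection{Assumptions}

We call the program \emph{regular} if
\begin{enumerate}[label=(R\arabic*)]
    \item $\Gamma$ is continuous, with nonempty compact values,
    \item $H(\cdot, \cdot, v)$ is Borel for $v \in \vV$ and continuous for
        $v \in \vV_c$, and
    \item $H(s,a,v_n) \to H(s,a,v)$ whenever $\{v_n\} \subset \vV$ is monotone
        and converges pointwise to $v$.
\end{enumerate}

\begin{assumption}[First Order Bound]\label{a:fob}
    There are a stochastic kernel $P$ from $\sG$ to $\sS$ and a function
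    $\beta \colon \sG \times \vV \times \sS \to \RR_+$, Borel in $(s,a,s')$ and
    continuous in $v$, with the following property. For each fixed $(s,a,v)$,
    the integral
    \begin{equation}\label{eq:D}
        D(s,a,v,g) := \int \beta(s,a,v,s') \, g(s') \, P(s,a,ds')
    \end{equation}
    is finite at $g = \omega$ and, as $w \to v$ in $\vV$,
    \begin{equation}\label{eq:fob}
        |H(s,a,w) - H(s,a,v)| \leq D(s,a,v,|w-v|) + o(\|w-v\|).
    \end{equation}
\end{assumption}

We call $\beta$ the \emph{marginal discount factor}. It can exceed one and need
not be bounded. We say that $H$ is \emph{differentiable} if
Assumption~\ref{a:fob} holds with \eqref{eq:fob} strengthened to
\begin{equation}\label{eq:diff}
    H(s,a,w) - H(s,a,v) = D(s,a,v,w-v) + o(\|w-v\|).
\end{equation}

Write $s^t = (s_0, \ldots, s_t)$ for a history. A \emph{utility process} for
$\sigma$ is a sequence of Borel functions $U_t \colon \sS^{t+1} \to \RR$ such
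that, for all $t \geq 0$ and all $s^t$,
\begin{equation}\label{eq:up}
    U_{t+1}(s^t, \cdot) \in \vV
    \qquad \text{and} \qquad
    U_t(s^t) = H\big(s_t, \sigma(s_t), U_{t+1}(s^t, \cdot)\big),
\end{equation}
and such that
\begin{equation*}
    \beta_t := \beta\big(s_t, \sigma(s_t), U_{t+1}(s^t, \cdot), s_{t+1}\big)
\end{equation*}
is Borel in $s^{t+1}$. Each fixed point $v$ of $T_\sigma$ gives a utility
process, namely $U_t(s^t) = v(s_t)$. We evaluate $U_t$ and $\beta_t$ along the
Markov chain $\{S_t\}$ with kernel $P(s, \sigma(s), \cdot)$, and $\EE_s$ denotes
expectation given $S_0 = s$.

\begin{assumption}[Discounting at the Margin]\label{a:dm}
    For each $\sigma \in \Sigma$, each utility process for $\sigma$ and each
    $s \in \sS$,
    \begin{equation}\label{eq:dm}
        \lim_{n \to \infty} \EE_s \prod_{t=0}^{n-1} \beta_t \; \omega(S_n) = 0.
    \end{equation}
\end{assumption}

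This is a transversality condition in which each solution is tested at its own
prices. It never compares two solutions.

\subsection{Optimality Results}

\begin{theorem}\label{t:main}
    If the program is regular and Assumptions~\ref{a:fob} and \ref{a:dm} hold,
    then
    \begin{enumerate}[label=\textnormal{(\alph*)}]
        \item each $v_\sigma$ is well defined and is the only fixed point of
            $T_\sigma$ in $\vV$,
        \item $v^*$ is continuous and is the only fixed point of $T$ in $\vV$,
        \item an optimal policy exists,
        \item Bellman's principle of optimality is valid,
        \item $T^k v \to v^*$ uniformly on compact sets for each
            $v \in \vV_c$, and
        \item $v_{\sigma_k} \to v^*$ uniformly on compact sets for any
            policies with $T_{\sigma_k} v_{\sigma_{k-1}} = T v_{\sigma_{k-1}}$
            for all $k \geq 1$.
    \end{enumerate}
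\end{theorem}

These statements correspond to parts (b)--(g) of Theorem~2.1 in \cite{sz}. We
deduce them from the next result, which involves no discount condition.

\begin{theorem}[Mean Value Inequality]\label{t:mvt}
    Let the program be regular and let Assumption~\ref{a:fob} hold. If
    $p \leq q$ are fixed points of $T_\sigma$ in $\vV$, then, for each
    $s \in \sS$,
    \begin{equation}\label{eq:mvt}
        (q-p)(s) \leq \sup_U \; \limsup_{n \to \infty} \;
        \EE_s \prod_{t=0}^{n-1} \beta_t \; (q-p)(S_n),
    \end{equation}
    where $U$ ranges over the utility processes for $\sigma$ with
    $p(s_t) \leq U_t(s^t) \leq q(s_t)$.
\end{theorem}

For additively separable aggregators, \eqref{eq:mvt} is an equality. The point
of the theorem is that the supremum lies outside the limit. Were it inside, we
would need \eqref{eq:dm} to hold uniformly over utility processes.

\section{Applications}\label{s:app}

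\subsection{Global Discount Bounds}\label{ss:global}

We first check that the existing conditions imply ours. Let (R1) hold. Let $H$
be defined and monotone for all bounded Borel $v$, with $H(\cdot,\cdot,v)$
bounded, Borel, and continuous when $v$ is. Suppose that
\begin{equation}\label{eq:global}
    |H(s,a,w) - H(s,a,v)|
    \leq \int \beta(s,a,s') \, |w-v|(s') \, P(s,a,ds')
\end{equation}
for all such $v$ and $w$, where the kernel $\beta P$ is bounded and weakly
continuous. Put $(Kg)(s) := \sup_{a \in \Gamma(s)} \int \beta g \, dP$ and
assume that $\sup_s (K^n \one)(s) < 1$ for some $n$. For additively separable
programs this is the long-run discount condition of \citet[Section~4]{psyeh}.
The setting of \cite{sz} is the case where $s = (x,z)$, $a = x'$,
$P(s,a,\cdot) = \delta_{x'} \otimes Q(z, \cdot)$ and $\beta$ depends only on $z$.

The series $g := \sum_{n \geq 0} K^n \one$ converges uniformly, so $g$ is
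bounded and continuous, and $\one + Kg \leq g$. For any
$c > \sup |H(\cdot,\cdot,0)|$, it follows that \eqref{eq:mon} holds with
$h = cg$ and $\ell = -cg$. The bound \eqref{eq:global} gives
Assumption~\ref{a:fob} and, by dominated convergence, (R3).
Assumption~\ref{a:dm} holds because
$\EE_s \prod_{t<n} \beta_t \leq (K^n \one)(s) \to 0$. Hence
Theorem~\ref{t:main} applies. Every bounded Borel function lies in $\vV$ once
$c$ is large.

\subsection{A Drift Test}

Assumption~\ref{a:dm} can be verified without knowing the utility processes.
Suppose that a finite nonnegative Borel function $W(s,y)$, defined for
$\ell(s) \leq y \leq h(s)$, satisfies
\begin{equation}\label{eq:drift}
    \omega(s) + \int \beta(s,a,v,s') \, W(s', v(s')) \, P(s,a,ds')
    \leq W(s, H(s,a,v))
\end{equation}
on $\sG \times \vV$. Iterating along \eqref{eq:up} gives
$\sum_n \EE_s \prod_{t<n} \beta_t \, \omega(S_n) \leq W(s, U_0(s))$, and
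\eqref{eq:dm} follows.

Drift conditions for contraction use a weight that depends only on the state.
Letting it depend on the utility level brings in arguments of another kind. Let
$H$ be differentiable and let $\epsilon > 0$. If $H$ is concave in $v$ and
$H(s,a,\ell) \geq \ell(s) + \epsilon \omega(s)$, then the gradient inequality
gives \eqref{eq:drift} with $W(s,y) = (y - \ell(s))/\epsilon$. If $H$ is convex
in $v$ and $H(s,a,h) \leq h(s) - \epsilon \omega(s)$, then we can take
$W(s,y) = (h(s) - y)/\epsilon$. Thus the differentiable cases of the concave
and convex theories \citep{du, mm, rs} also pass through Assumption~\ref{a:dm}.

\subsection{State-Dependent Risk Attitudes}\label{ss:risk}

Now we treat a class of programs that need not be contracting, concave or
convex. Let (R1) hold, let $\ell = 0$ and $h = 1$, and set
\begin{equation*}
    H(s,a,v) = (1 - b(s,a)) \, u(s,a)
    + b(s,a) \, \varphi_{s,a}^{-1}
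    \left( \int \varphi_{s,a}(v(s')) \, P(s,a,ds') \right).
\end{equation*}
Here $u, b \colon \sG \to [0,1]$ are continuous and $P$ is weakly continuous.
The function $\varphi_{s,a}(y)$ is continuous on $\sG \times [0,1]$ and three
times continuously differentiable in $y$, with $\varphi_{s,a}' > 0$. Let
$\alpha_{s,a} := -\varphi_{s,a}''/\varphi_{s,a}'$ be the index of absolute risk
aversion. We assume that, for some $k \geq 1$ and all $(s,a)$,
\begin{equation}\label{eq:ara}
    |\alpha_{s,a}| \leq (k-1)/3
    \qquad \text{and} \qquad
    \alpha_{s,a}' \geq - e^{-k}/8 .
\end{equation}
This admits risk-sensitive preferences with a bounded coefficient whose sign
varies with the state. It also admits agents who seek risk at low utility levels
and avoid it at high ones.

\begin{proposition}\label{p:risk}
    In this setting, the conclusions of Theorem~\ref{t:main} hold provided that
    $\prod_{t<n} b(S_t, \sigma(S_t)) \to 0$ almost surely for each policy and
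    each initial state.
\end{proposition}

The condition on $b$ is stated under the true law of motion, even though
marginal discount factors distort that law. The proof uses the recursion
\eqref{eq:up} to show that the distortions cannot accumulate.

\begin{example}\label{eg:walk}
    Let there be one action and let $\{S_t\}$ be the simple symmetric random
    walk on the integers. Put $b(0) = 1/2$ and $b = 1$ elsewhere. Let
    $\varphi_s(y)$ equal $e^y$ for even $s$ and $-e^{-y}$ for odd $s$. The walk
    is recurrent, so Proposition~\ref{p:risk} applies.

    The operator $T$ is neither concave nor convex. Moreover,
    $T^n \one - T^n 0$ equals one at every $s$ with $|s| \geq n$. Hence no
    iterate of $T$ is a contraction, and the conditions of \cite{sz} and of
    \citet[Theorem~3.3]{psyeh} fail. Global kernel bounds fail even pointwise.
    Indeed, if a kernel $K$ satisfies $|Tv - Tw| \leq K|v-w|$ on $\vV$, then it
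    dominates the partial derivatives of $T$, so $K(s, \{s+1\})$ and
    $K(s, \{s-1\})$ are at least $e/(1+e)$ for $s \neq 0$. For such $s$,
    \begin{equation*}
        (K^n \one)(s) \geq \left( \frac{2e}{1+e} \right)^n
        \PP_s \{ S_t \neq 0 \text{ for all } t < n \} \to \infty,
    \end{equation*}
    since the probability is of order $n^{-1/2}$.
\end{example}

\section{The Discount Condition}\label{s:dc}

\subsection{Necessity}

\begin{proposition}\label{p:nec}
    Let the program be regular and let $H$ be differentiable.
    \begin{enumerate}[label=\textnormal{(\roman*)}]
        \item If $H(s,a,v) = r(s,a) + \int \beta(s,a,s') v(s') P(s,a,ds')$,
            then Assumption~\ref{a:dm} holds if and only if all lifetime values
            are well defined.
        \item If each $T_\sigma$ is Lipschitz and eventually contracting on
            $\vV$, then Assumption~\ref{a:dm} holds.
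    \end{enumerate}
\end{proposition}

When $\omega$ is bounded above and away from zero, $\|\cdot\|$ is equivalent to
the supremum norm. Part (ii) then covers every regular differentiable program
on $\vV$ that is uniformly $D$-contracting in the sense of \cite{psyeh}.
Example~\ref{eg:walk} shows that the converse of (ii) is false.

\subsection{The Role of the Limit}

Eventual discounting can be certified at a single date. Once discount factors
depend on values, even infinitely many dates for each solution are not enough.
In particular, the limit in \eqref{eq:dm} cannot be replaced by a lower limit.

\begin{example}
    Let $\sS = \{1, 2, \ldots\}$, with one action, deterministic motion from
    $s$ to $s+1$, $\ell = 0$ and $h = 1$. Enumerate the intervals
    $[(j-1)/k, j/k]$ with $1 \leq j \leq k$ as $I_1, I_2, \ldots$, in order of
    increasing $k$. Let $g_s$ be an increasing smooth diffeomorphism of $[0,1]$
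    with $g_s' \geq 1/(2|I_s|)$ on $I_s$, and set
    \begin{equation*}
        H(s,v) = g_s \big( g_{s+1}^{-1} (v(s+1)) \big).
    \end{equation*}
    This program is regular and differentiable. Along the path from $s$, every
    utility process has the form $U_t = g_{s+t}(y)$ for some $y \in [0,1]$. Hence
    $\prod_{t<n} \beta_t = g_s'(y) / g_{s+n}'(y)$, and the lower limit of this
    sequence is zero. Yet $s \mapsto g_s(y)$ solves the Bellman equation for
    every $y$.
\end{example}

\section{Further Extensions}\label{s:ext}

\subsection{Compact State Spaces}

On a compact state space, a mild continuity requirement turns
Assumption~\ref{a:dm} into a geometric rate.

\begin{proposition}\label{p:compact}
    Let the hypotheses of Theorem~\ref{t:main} hold and let $\sS$ be compact.
    If $(s,a,v) \mapsto D(s,a,v,g)$ is bounded and continuous on
    $\sG \times \vV_c$ for each continuous $g$, then $T$ is eventually
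    contracting on $\vV_c$.
\end{proposition}

\subsection{Nonlinear Discount Operators}

For aggregators with kinks, such as those generated by multiple priors, a single
kernel can give a poor bound in \eqref{eq:fob}. We can use countably many
instead. Let $\beta^1, \beta^2, \ldots$ have the measurability and continuity
required of $\beta$, and replace \eqref{eq:D} by
\begin{equation}\label{eq:Dsup}
    D(s,a,v,g) := \sup_i \int \beta^i(s,a,v,s') \, g(s') \, P(s,a,ds').
\end{equation}
One example is a constant multiple of the $P(s,a,\cdot)$-essential supremum of
$g$, which corresponds to Blackwell's condition. In the definition of a utility
process we now require each $\beta^i_t$ to be Borel. For nonnegative Borel $g$ on
$\sS^{t+2}$, put
\begin{equation*}
    (D_t g)(s^t) := D\big(s_t, \sigma(s_t), U_{t+1}(s^t,\cdot), g(s^t,\cdot)\big).
\end{equation*}

\begin{proposition}\label{p:sup}
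    Let Assumption~\ref{a:fob} hold with \eqref{eq:Dsup} in place of
    \eqref{eq:D}. For each $(s,a)$, let $D(s,a,v,g)$ be continuous in $v$,
    uniformly over Borel $g$ with $0 \leq g \leq \omega$. Then
    Theorems~\ref{t:main} and \ref{t:mvt} remain true when each expression
    $\EE_s \prod_{t<n} \beta_t \, g(S_n)$ in \eqref{eq:dm} and \eqref{eq:mvt}
    is replaced by $(D_0 \cdots D_{n-1} g)(s)$, with $g$ viewed as a function
    of $s_n$.
\end{proposition}

\section{Conclusion}\label{s:c}

For regular programs with an invariant order interval and a first order bound,
the standard optimality results follow once every solution of the utility
recursion satisfies a transversality condition at its own marginal discount
factors.

Two questions remain open. We have not determined when it suffices to test
stationary solutions, as it does under concavity or convexity. Also, our
discount operators are built from a reference kernel $P$, whereas the global
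theory of \cite{psyeh} admits any order preserving and positively homogeneous
operator. We do not know whether Theorem~\ref{t:mvt} holds in that generality.

\appendix

\section{Remaining Proofs}

We use the conventions $1/0 = \infty$, $1/\infty = 0$ and $0 \cdot \infty = 0$.

\subsection{Proof of Theorem~\ref{t:mvt}}\label{ss:mvt}

Fix $\sigma$, $p$ and $q$, and drop the action $\sigma(s)$ from the notation.
Let
\begin{equation*}
    \Delta := q - p, \qquad
    \sS_+ := \{\Delta > 0\}, \qquad
    \sE := \sS_+ \times (0,1).
\end{equation*}
We prove \eqref{eq:mvt} at a state $s_0 \in \sS_+$, since it is trivial
elsewhere. Let $\mu := \sum_{t \geq 0} 2^{-t} P^t(s_0, \cdot)$ and let $\lambda$
be the product of $\mu$ and Lebesgue measure on $\sE$. Then $\mu$ is finite,
$\mu\{s_0\} > 0$ and $\mu P \ll \mu$. For Borel $m \colon \sE \to [0,\infty]$,
put
\begin{equation*}
    [m] := \sup_{s \in \sS_+} \int_0^1 m(s, \xi) \, d\xi .
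\end{equation*}

We build a utility process forward in time, with promised utility as a state
variable, as in \cite{ss}. The point $(s,\xi)$ stands for the promise
$p(s) + \xi \Delta(s)$. We first construct rules for passing a promise on to the
next period. We then bound what finite sequences of rules can achieve, and
finally extract one infinite sequence.

\subsubsection{One period}

A \emph{rule} is a Borel function $R \colon \sS \times (0,1) \to (0,\infty]$ with
$\inf R > 0$ and $\int_0^1 R(s,\xi) d\xi = 1$ for all $s$. Given a rule, let
$\Xi(s,\cdot)$ be the inverse of the homeomorphism
$\xi \mapsto \int_0^\xi R(s,\xi') d\xi'$ of $[0,1]$. Then $\Xi$ is Borel, and
$\Xi(s,\cdot)$ carries Lebesgue measure to $R(s,\xi) d\xi$. Hence
$\Xi(s,\theta) = \int_0^\theta dr / R(s, \Xi(s,r))$. Define
\begin{equation*}
    v^\theta(s) := p(s) + \Xi(s,\theta) \Delta(s)
    \qquad \text{and} \qquad
    \dot v^\theta(s) := \frac{\Delta(s)}{R(s, \Xi(s,\theta))} .
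\end{equation*}
Thus $v^\theta = p + \int_0^\theta \dot v^r dr$ and
$0 \leq \dot v^\theta \leq \omega / \inf R$. In particular,
$\theta \mapsto v^\theta$ is a nondecreasing Lipschitz path in $\vV$ from $p$ to
$q$. For $s \in \sS_+$, let
\begin{equation*}
    \eta_s(\theta) := \frac{H(s, v^\theta) - p(s)}{\Delta(s)}
    \qquad \text{and} \qquad
    \zeta_s(\theta) := \frac{D(s, v^\theta, \dot v^\theta)}{\Delta(s)} .
\end{equation*}

\begin{lemma}\label{l:ac}
    The function $\eta_s$ is nondecreasing and absolutely continuous, with
    $\eta_s(0) = 0$, $\eta_s(1) = 1$ and $\eta_s' \leq \zeta_s$ almost
    everywhere.
\end{lemma}

\begin{proof}
    Monotonicity follows from \eqref{eq:mon}, and the end values from the fact
    that $p$ and $q$ are fixed points. By Assumption~\ref{a:fob},
    \begin{equation*}
        \limsup_{r \to \theta}
        \frac{|\eta_s(r) - \eta_s(\theta)|}{|r - \theta|} < \infty
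        \quad \text{at every } \theta .
    \end{equation*}
    A function with this property is continuous and maps null sets to null
    sets, and a continuous nondecreasing function that does so is absolutely
    continuous \citep[Lemma~7.25 and Theorem~7.18]{rudin}.

    For each $s'$ we have
    $n (v^{\theta + 1/n} - v^\theta)(s') \to \dot v^\theta(s')$ at almost every
    $\theta$. By Fubini's theorem, for almost every $\theta$ this convergence
    holds $P(s,\cdot)$-almost everywhere. The quotients are bounded by
    $\omega / \inf R$, so \eqref{eq:fob} and dominated convergence give
    $\eta_s'(\theta) \leq \zeta_s(\theta)$ for almost every $\theta$.
\end{proof}

For $(s,\xi) \in \sE$, let
$\Theta(s,\xi) := \min\{\theta : \eta_s(\theta) \geq \xi\}$, which lies in
$(0,1)$. We have $\Theta(s,\xi) \leq \theta$ exactly when
$\xi \leq \eta_s(\theta)$. Hence $\Theta$ is Borel and $\Theta(s,\cdot)$ carries
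Lebesgue measure to $\eta_s'(\theta) d\theta$. Also, by continuity of $\eta_s$,
\begin{equation}\label{eq:keep}
    H(s, v^{\Theta(s,\xi)}) = p(s) + \xi \Delta(s).
\end{equation}
For Borel $g \colon \sE \to [0,\infty]$, define
\begin{equation}\label{eq:L}
    (L_R g)(s,\xi) := \frac{1}{\Delta(s)} \int_{\sS_+}
    \beta(s, v^\theta, s') \, \Delta(s') \, g(s', \Xi(s',\theta)) \, P(s,ds'),
\end{equation}
where $\theta = \Theta(s,\xi)$. The function $\beta(s, v^\theta, s')$ is Borel
in $(s,s')$ and continuous in $\theta$, so it is jointly Borel. Hence $L_R g$ is
Borel.

\begin{lemma}\label{l:rule}
    \begin{enumerate}[label=\textnormal{(\roman*)}]
        \item If $[m] < c < \infty$, then $[1 / L_R(1/m)] \leq c$ for some rule
            $R$.
        \item For every rule, $g = g'$ $\lambda$-a.e.\ implies
            $L_R g = L_R g'$ $\lambda$-a.e.
    \end{enumerate}
\end{lemma}

\begin{proof}
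    For (i), put $R(s,\xi) := \big(m(s,\xi) + c - \int_0^1 m(s,\xi') d\xi'\big)/c$
    on $\sE$ and $R := 1$ elsewhere. This is a rule with $m \leq cR$. Hence
    \begin{equation*}
        c \, L_R(1/m)(s,\xi) \geq L_R(1/R)(s,\xi) = \zeta_s(\Theta(s,\xi)).
    \end{equation*}
    The claim follows because, by Lemma~\ref{l:ac},
    \begin{equation*}
        \int_0^1 \frac{d\xi}{\zeta_s(\Theta(s,\xi))}
        = \int_{\{\eta_s' > 0\}} \frac{\eta_s'(\theta)}{\zeta_s(\theta)} \, d\theta
        \leq 1 .
    \end{equation*}

    For (ii), let $Z := \{g \neq g'\}$. For $\mu$-almost every $s'$, the section
    of $Z$ at $s'$ is Lebesgue null. Since $\Xi(s',\cdot)$ carries Lebesgue
    measure to an absolutely continuous measure, such $s'$ satisfy
    $(s', \Xi(s',\theta)) \notin Z$ for almost every $\theta$. Now use
    $\mu P \ll \mu$ and Fubini's theorem. For $\mu$-almost every $s$, the
    integrals in \eqref{eq:L} for $g$ and $g'$ agree at almost every $\theta$.
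    Since $\Theta(s,\cdot)$ also carries Lebesgue measure to an absolutely
    continuous measure, they agree at $\Theta(s,\xi)$ for almost every $\xi$.
\end{proof}

\subsubsection{Finite sequences of rules}

Let $\Pi$ be the set of finite sequences of rules, including the empty sequence
$\emptyset$. We write $\pi \prec \pi'$ if $\pi'$ is a proper extension of $\pi$.
For $\pi = (R_1, \ldots, R_n)$, let $L_\pi := L_{R_1} \cdots L_{R_n}$, with
$L_\emptyset$ the identity. Apart from Lemma~\ref{l:rule}, we use only the
following properties of $L_\pi$: it is order preserving, positively homogeneous
and subadditive, and it obeys Fatou's inequality
$L_\pi \liminf_j g_j \leq \liminf_j L_\pi g_j$.

Define functions of $\xi \in (0,1)$ by
\begin{equation*}
    A_\pi(m)(\xi) := \frac{1}{L_\pi(1/m)(s_0,\xi)}
    \qquad \text{and} \qquad
    f(\pi) := A_\pi(\one).
\end{equation*}
Small values of $f(\pi)$ mean that little discounting occurs under $\pi$. The map
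$A_\pi$ is order preserving and positively homogeneous, and
\begin{equation}\label{eq:super}
    A_\pi(m) + A_\pi(m') \leq A_\pi(m + m').
\end{equation}
To check this at a given $\xi$, let $x$ and $y$ be the two terms on the left. If
either is $0$ or $\infty$, then \eqref{eq:super} follows from monotonicity.
Otherwise, apply $L_\pi$ to the inequality
$1/(m+m') \leq \tau^2/m + (1-\tau)^2/m'$ with $\tau = x/(x+y)$.

The measurable functions from $(0,1)$ to $[0,\infty]$, modulo Lebesgue null sets,
form a complete lattice under essential suprema and infima. Each such supremum or
infimum is attained along a countable subfamily. Let $\fF$ be the set of maps
$\Phi$ from $\Pi$ into this lattice such that $\Phi(\pi) \leq \Phi(\pi')$ whenever
$\pi \prec \pi'$. It is closed under suprema, taken separately at each $\pi$. For
$\Phi \in \fF$ and $\epsilon > 0$, set
\begin{align*}
    N(\Phi) & := \inf \{ [m] : \Phi(\pi) \leq A_\pi(m) \text{ a.e.\ for each }
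        \pi \in \Pi \}, \\
    (J_\epsilon \Phi)(\pi) & := \essinf_{\pi' \succ \pi}
        \{ \epsilon f(\pi') + \Phi(\pi') \}.
\end{align*}
Each $J_\epsilon$ is an order preserving self-map of $\fF$. Part (iii) of the
next lemma is a convex compactness argument in the spirit of \cite{zitkovic}.

\begin{lemma}\label{l:N}
    \begin{enumerate}[label=\textnormal{(\roman*)}]
        \item $N(J_\epsilon \Phi) \leq \epsilon + N(\Phi)$.
        \item $J_{2\epsilon} \Phi \leq J_\epsilon J_\epsilon \Phi$.
        \item If $\{\Phi_i\}$ is a nonempty totally ordered subset of $\fF$,
            of any cardinality, then $N(\sup_i \Phi_i) \leq \sup_i N(\Phi_i)$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    For (i), let $N(\Phi) < c < \infty$ and take $m$ as in the definition of $N$
    with $[m] < c$. By Lemma~\ref{l:rule}(i), there is a rule $R$ such that
    $m' := 1/L_R(1/(m + \epsilon))$ satisfies $[m'] \leq c + \epsilon$. Write
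    $\pi R$ for $\pi$ followed by $R$. By \eqref{eq:super}, for every $\pi$,
    \begin{equation*}
        (J_\epsilon \Phi)(\pi)
        \leq \epsilon A_{\pi R}(\one) + A_{\pi R}(m)
        \leq A_{\pi R}(m + \epsilon) = A_\pi(m').
    \end{equation*}
    Hence $N(J_\epsilon \Phi) \leq c + \epsilon$.

    For (ii), let $\pi \prec \pi' \prec \pi''$. Since
    $\Phi(\pi') \leq \Phi(\pi'')$,
    \begin{equation*}
        (J_{2\epsilon} \Phi)(\pi)
        \leq 2\epsilon \min\{f(\pi'), f(\pi'')\} + \Phi(\pi'')
        \leq \epsilon f(\pi') + \epsilon f(\pi'') + \Phi(\pi'').
    \end{equation*}
    Take the essential infimum over $\pi''$ and then over $\pi'$.

    For (iii), let $\sup_i N(\Phi_i) < c < \infty$. Let $C_i$ be the set of
    nonnegative $u \in L^2(\lambda)$ such that
    $\int_0^1 u(s,\xi)^2 d\xi \leq c$ for $\mu$-almost every $s \in \sS_+$ and
    \begin{equation*}
        L_\pi(u^{-2})(s_0, \cdot) \leq 1/\Phi_i(\pi)
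        \quad \text{a.e.\ for each } \pi \in \Pi .
    \end{equation*}
    These conditions do not depend on the version of $u$, by
    Lemma~\ref{l:rule}(ii) and $\mu\{s_0\} > 0$. The set $C_i$ is nonempty,
    since it contains $\sqrt m$ for a suitable $m$ from the definition of
    $N(\Phi_i)$. It is bounded because $\mu$ is finite. It is convex because
    $x \mapsto x^2$ and $x \mapsto x^{-2}$ are convex. It is closed, as we see
    by passing to an almost everywhere convergent subsequence and using Fatou's
    inequality. Thus the $C_i$ are weakly compact. They are also nested, so they
    have a common point $u$. Take a Borel version of $u$ and set it to zero at
    those $s$ where the integral bound fails. Then $[u^2] \leq c$ and
    $\Phi_i(\pi) \leq A_\pi(u^2)$ a.e.\ for all $i$ and $\pi$. Hence
    $N(\sup_i \Phi_i) \leq c$.
\end{proof}

\begin{lemma}\label{l:family}
    There is a family $\{\Phi_t\} \subset \fF$, indexed by the dyadic rationals
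    in $[0,1]$, such that $\Phi_0 = 0$,
    $\int_0^1 \Phi_1(\emptyset) \, d\xi \leq 1$ and
    \begin{equation}\label{eq:family}
        J_\epsilon \Phi_{t - \epsilon} \leq \Phi_t
        \quad \text{whenever } \epsilon = 2^{-k}
        \text{ and } t \in \{\epsilon, 2\epsilon, \ldots, 1\}.
    \end{equation}
\end{lemma}

\begin{proof}
    Consider all sequences $(M_k)_{k \geq 0}$ of order preserving self-maps of
    $\fF$ such that, for all $k$ and $\Phi$,
    \begin{equation}\label{eq:M}
        J_{2^{-k}} \Phi \leq M_k \Phi \leq M_{k+1} M_{k+1} \Phi
        \qquad \text{and} \qquad
        N(M_k \Phi) \leq 2^{-k} + N(\Phi).
    \end{equation}
    Order these sequences pointwise in $k$ and $\Phi$. By parts (i) and (ii) of
    Lemma~\ref{l:N}, one such sequence is $M_k = J_{2^{-k}}$. If $\{M^i\}$ is a
    nonempty chain and $M$ is its pointwise supremum, then
    $M_k^i \leq M_{k+1}^i M_{k+1}^i \leq M_{k+1} M_{k+1}$ for each $i$. Together
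    with Lemma~\ref{l:N}(iii), this shows that $M$ satisfies \eqref{eq:M}. By
    Zorn's lemma there is a maximal sequence $M$.

    The sequence $M_k' := M_{k+1} M_{k+1}$ also satisfies \eqref{eq:M}, and it
    dominates $M$. Hence $M_k = M_{k+1} M_{k+1}$ for all $k$. It follows that
    $\Phi_t := (M_k)^j 0$ for $t = j 2^{-k}$ does not depend on how $t$ is
    represented. Now \eqref{eq:M} gives \eqref{eq:family} and
    $N(\Phi_1) \leq 1$. The integral bound follows because
    $A_\emptyset(m) = m(s_0, \cdot)$.
\end{proof}

\subsubsection{An infinite sequence of rules}

The next step passes from bounds on averages to a bound along one subsequence.
It plays the role that the inequality of \cite{simons} plays when suprema are
attained. The minimization in the proof is the device behind Riesz's rising sun
lemma.

\begin{lemma}\label{l:path}
    For each $\delta > 0$ there are $\xi_0 \in (0,1)$ and rules
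    $R_1, R_2, \ldots$ such that
    $(L_{R_1} \cdots L_{R_n} \one)(s_0, \xi_0) \geq 1/(1 + 2\delta)$ for
    infinitely many $n$.
\end{lemma}

\begin{proof}
    For each $\pi$, the countably many essential infima
    $(J_\epsilon \Phi_{t-\epsilon})(\pi)$ in \eqref{eq:family} are attained along
    countably many extensions of $\pi$. Starting from $\emptyset$ and repeatedly
    adding these extensions, we obtain a countable set $\Pi_0$ that contains
    them for each of its members. Fix versions of $\Phi_t(\pi)$ for all $t$ and
    all $\pi \in \Pi_0$. The set $\{\Phi_1(\emptyset) \leq 1\}$ has positive
    measure. After discarding countably many null sets, we can choose $\xi_0$ in
    it at which
    \begin{equation*}
        \Phi_0(\pi) = 0, \qquad
        \Phi_t(\pi) \leq \Phi_t(\pi') \;\text{ for } \pi \prec \pi',
    \end{equation*}
    and
    \begin{equation}\label{eq:point}
        \inf_{\pi' \succ \pi}
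        \{ \epsilon f(\pi') + \Phi_{t-\epsilon}(\pi') \} \leq \Phi_t(\pi).
    \end{equation}
    Here $\pi$ and $\pi'$ range over $\Pi_0$, and $\epsilon$ and $t$ are as in
    \eqref{eq:family}. For the rest of the proof, all functions are evaluated at
    $\xi_0$.

    Let $C := 1 + \delta$. Call $\pi \in \Pi_0$ \emph{good} if
    $\Phi_t(\pi) < Ct$ for some $t$. The empty sequence is good. It suffices to
    show that each good $\pi$ has a good extension $\pi' \succ \pi$ with
    $f(\pi') \leq C + \delta$, since the lemma then follows by induction.

    Suppose that $\kappa := Ct - \Phi_t(\pi) > 0$. Take $\epsilon = 2^{-k}$ such
    that $t$ is a multiple of $\epsilon$ and $(C + \delta)\epsilon < \kappa$. Let
    $r$ minimize $\Phi_r(\pi) - Cr$ over $\{0, \epsilon, \ldots, 1\}$. Then
    $\Phi_r(\pi) \leq Cr - \kappa$, so $r > 0$. By \eqref{eq:point}, there is a
    $\pi' \succ \pi$ with
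    \begin{equation}\label{eq:step}
        \epsilon f(\pi') + \Phi_{r-\epsilon}(\pi')
        \leq \Phi_r(\pi) + \delta \epsilon .
    \end{equation}
    This gives
    $\Phi_{r-\epsilon}(\pi') \leq Cr - \kappa + \delta\epsilon < C(r - \epsilon)$,
    so $\pi'$ is good. Moreover, by the choice of $r$,
    \begin{equation*}
        \Phi_r(\pi) \leq \Phi_{r-\epsilon}(\pi) + C\epsilon
        \leq \Phi_{r-\epsilon}(\pi') + C\epsilon .
    \end{equation*}
    Substituting into \eqref{eq:step} and canceling the finite term
    $\Phi_{r-\epsilon}(\pi')$ yields $f(\pi') \leq C + \delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:mvt}]
    Take $\xi_0$ and the rules from Lemma~\ref{l:path}. Let $\Xi_n$, $\Theta_n$
    and $v_n^\theta$ be the objects attached to $R_n$. Along any history, put
    $\theta_t := \Theta_{t+1}(s_t, \xi_t)$ if $s_t \in \sS_+$ and
    $\theta_t := 1/2$ otherwise, and set
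    \begin{equation*}
        \xi_{t+1} := \Xi_{t+1}(s_{t+1}, \theta_t), \qquad
        U_t(s^t) := p(s_t) + \xi_t \Delta(s_t).
    \end{equation*}
    Then $U_{t+1}(s^t, \cdot) = v_{t+1}^{\theta_t}$, and $U_t$ and $\beta_t$ are
    Borel. If $s_t \in \sS_+$, then \eqref{eq:up} follows from \eqref{eq:keep}.
    If not, it holds because $H(s_t, v_{t+1}^{\theta_t})$ lies between $p(s_t)$
    and $q(s_t)$, which are equal. Thus $U$ is a utility process between $p$ and
    $q$. Iterating on \eqref{eq:L} gives
    \begin{equation}\label{eq:iter}
        \Delta(s_0) \, (L_{R_1} \cdots L_{R_n} \one)(s_0, \xi_0)
        \leq \EE_{s_0} \prod_{t=0}^{n-1} \beta_t \; \Delta(S_n),
    \end{equation}
    since the left side is the same expectation restricted to paths that stay in
    $\sS_+$. The upper limit of the right side is therefore at least
    $\Delta(s_0)/(1+2\delta)$. As $\delta$ was arbitrary, \eqref{eq:mvt} follows.
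\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

We need a standard selection result.

\begin{lemma}\label{l:sel}
    Let \textnormal{(R1)} hold and let $\{f_j\}$ be a decreasing sequence of
    continuous functions on $\sG$. Suppose that
    $g(s) := \lim_j \max_{a \in \Gamma(s)} f_j(s,a)$ is finite for all $s$. Then
    some $\sigma \in \Sigma$ satisfies $f_j(s, \sigma(s)) \geq g(s)$ for all $j$
    and $s$.
\end{lemma}

\begin{proof}
    The set $\sG$ is closed, so $f_j$ extends continuously to $\sS \times \sA$.
    The function $\min\{f_j(s,a), g(s)\}$ is then Borel in $s$ and continuous in
    $a$. Its maximizers over $\Gamma(s)$ form the set
    $\Gamma_j(s) := \{a \in \Gamma(s) : f_j(s,a) \geq g(s)\}$. By the measurable
    maximum theorem \citep[Theorem~18.19]{ab}, $\Gamma_j$ is measurable with
    nonempty compact values. The same is true of the decreasing intersection
    $\bigcap_j \Gamma_j$, since it meets a closed set exactly when every
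    $\Gamma_j$ does. The cited theorem now provides a Borel selection from this
    intersection.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
    Fix $\sigma$. By \eqref{eq:mon}, $T_\sigma^n \ell \uparrow p$ and
    $T_\sigma^n h \downarrow q$ for some $p \leq q$ in $\vV$. Both are fixed
    points by (R3). Since $q - p \leq \omega$, Theorem~\ref{t:mvt} and
    Assumption~\ref{a:dm} give $p = q$. Part (a) follows from
    $T_\sigma^n \ell \leq T_\sigma^n v \leq T_\sigma^n h$.

    By Berge's theorem, $T$ maps $\vV_c$ into itself. Hence $T^n \ell$ increases
    to a lower semicontinuous limit $\underline v$, and $T^n h$ decreases to an
    upper semicontinuous limit $\bar v \geq \underline v$. Apply
    Lemma~\ref{l:sel} to $f_j = H(\cdot,\cdot,T^j h)$ and use (R3). This gives a
    policy $\sigma$ with $\bar v \leq T_\sigma \bar v$. By (a),
    \begin{equation*}
        \bar v \leq \lim_n T_\sigma^n \bar v = v_\sigma
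        = \lim_n T_\sigma^n \ell \leq \underline v .
    \end{equation*}
    So $\underline v = \bar v = v_\sigma$. Every policy $\tau$ satisfies
    $v_\tau = \lim_n T_\tau^n h \leq \bar v$. Thus $\sigma$ is optimal, and
    $v^* = \underline v = \bar v$ is continuous. Applying $T$ to
    $T^n \ell \leq v^* \leq T^n h$ and taking limits gives $T v^* = v^*$. Any
    fixed point of $T$ in $\vV$ lies between $T^n \ell$ and $T^n h$ for all $n$,
    and so equals $v^*$. This proves (b) and (c).

    By (a), a policy $\tau$ is optimal exactly when $T_\tau v^* = v^*$. Since
    $v^* = Tv^*$, we obtain (d). By Dini's theorem, $T^k \ell$ and $T^k h$
    converge to $v^*$ uniformly on compact sets, and (e) follows.

    In the setting of (f), we have
    $T_{\sigma_k} v_{\sigma_{k-1}} = T v_{\sigma_{k-1}} \geq v_{\sigma_{k-1}}$.
    The iterates of $T_{\sigma_k}$ from $v_{\sigma_{k-1}}$ therefore increase,
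    so $v_{\sigma_k} \geq T v_{\sigma_{k-1}}$. By induction,
    $T^k \ell \leq v_{\sigma_k} \leq v^*$, which proves (f).
\end{proof}

\subsection{Proofs for Sections~\ref{s:app} and \ref{s:dc}}

The exponential test function in the next proof is modeled on the comparison
argument of \cite{kobylanski} for quadratic backward equations.

\begin{proof}[Proof of Proposition~\ref{p:risk}]
    We suppress $(s,a)$ and write $c(v) := \varphi^{-1}(\int \varphi(v) dP)$.
    Condition (R2) follows from joint continuity of $\varphi$ and weak continuity
    of $P$, and (R3) follows from dominated convergence. By the chain rule, $H$
    is differentiable with $\beta = b \Lambda$, where
    $\Lambda(s') := \varphi'(v(s')) / \varphi'(c(v))$.

    Let $\psi(y) := 2e^k - e^{ky}$. This function is concave, and
    $e^k \leq \psi \leq 2e^k$ on $[0,1]$. Choose $r \in (1,2]$ with
    $4 r (r-1) k^2 e^k \leq 1$ and put $g := (\varphi')^r \psi$. Differentiating
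    gives
    \begin{equation*}
        \frac{g'' + \alpha g'}{(\varphi')^r}
        = \big[ \psi'' - (2r-1) \alpha \psi' \big]
        - r \alpha' \psi + r(r-1) \alpha^2 \psi .
    \end{equation*}
    By \eqref{eq:ara}, the bracket is at most
    $-k^2 e^{ky} + (k-1) k e^{ky} \leq -1$, and each of the other two terms is at
    most $1/2$. Hence $g'' + \alpha g' \leq 0$, which means that
    $g \circ \varphi^{-1}$ is concave. Jensen's inequality gives
    $\int g(v) dP \leq g(c(v))$. Since $\psi$ is concave and positive,
    \begin{equation*}
        b \int \Lambda^r \psi(v) \, dP
        \leq b \, \psi(c(v)) \leq \psi(H(s,a,v)).
    \end{equation*}

    Along a utility process, let $B_n$ and $Y_n$ be the products of the first $n$
    values of $b$ and $\Lambda$ respectively. By the last display and
    \eqref{eq:up}, $B_n Y_n^r \psi(U_n)$ is a supermartingale. Hence
    $\EE_s B_n Y_n^r \leq 2$. By H\"older's inequality and bounded convergence,
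    \begin{equation*}
        \EE_s \prod_{t=0}^{n-1} \beta_t = \EE_s B_n Y_n
        \leq 2^{1/r} (\EE_s B_n)^{1 - 1/r} \to 0 .
    \end{equation*}
    Thus Assumption~\ref{a:dm} holds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:nec}]
    In (i), the expectation in \eqref{eq:dm} equals
    $(T_\sigma^n h - T_\sigma^n \ell)(s)$ for every utility process. It tends to
    zero if $v_\sigma$ is well defined. The converse is Theorem~\ref{t:main}(a).

    In (ii), the Lipschitz constants $c_n$ of $T_\sigma^n$ are finite and tend to
    zero. Since $\vV$ is complete, $T_\sigma$ has a globally attracting fixed
    point $v_\sigma$. By induction on $n$, any utility process satisfies
    $(T_\sigma^n \ell)(s_t) \leq U_t(s^t) \leq (T_\sigma^n h)(s_t)$. Hence
    $U_t(s^t) = v_\sigma(s_t)$. For $w \in \vV$ and $\epsilon \in (0,1]$, the
    function
    \begin{equation*}
        \big[ T_\sigma^n (v_\sigma + \epsilon (w - v_\sigma)) - v_\sigma \big]
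        / \epsilon
    \end{equation*}
    is bounded in absolute value by $c_n \omega$. By \eqref{eq:diff}, dominated
    convergence and induction on $n$, its value at $s$ converges to
    $\EE_s \prod_{t<n} \beta_t \, (w - v_\sigma)(S_n)$ as $\epsilon \downarrow 0$.
    Taking $w = h$ and $w = \ell$ and subtracting, we get
    $\EE_s \prod_{t<n} \beta_t \, \omega(S_n) \leq 2 c_n \omega(s) \to 0$.
\end{proof}

\subsection{Proofs for Section~\ref{s:ext}}

\begin{proof}[Proof of Proposition~\ref{p:compact}]
    Here $\sG$ is compact and $\|\cdot\|$ is equivalent to the supremum norm.
    For $v, v' \in \vV_c$, \eqref{eq:fob} bounds the Dini derivatives of $H$
    along the segment from $v$ to $v'$. Hence
    \begin{equation}\label{eq:seg}
        |H(s,a,v') - H(s,a,v)|
        \leq \sup_{0 \leq \tau \leq 1} D(s,a,v + \tau(v'-v),|v'-v|).
    \end{equation}
    In particular, $H$ is Lipschitz on $\vV_c$ uniformly in $(s,a)$, and $T$ is
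    Lipschitz.

    Let $\gamma(s,a) := v^*(s) - H(s,a,v^*)$. This function is continuous and
    nonnegative, and it vanishes at some action in each state. Set $w_1 := \one$
    and
    \begin{align*}
        f_j(s,a) & := 1/j + D(s,a,v^*,w_j) - j \gamma(s,a), \\
        w_{j+1}(s) & := \min \Big\{ 1, \max_{a \in \Gamma(s)} f_j(s,a) \Big\}.
    \end{align*}
    By induction, $\{w_j\}$ and $\{f_j\}$ are decreasing sequences of continuous
    functions and $w_j > 0$. Let $w_\infty := \lim_j w_j$. Lemma~\ref{l:sel}
    gives a policy with $f_j(s,\sigma(s)) \geq w_\infty(s)$ for all $j$ and $s$.
    Letting $j \to \infty$, we find that $\gamma(s,\sigma(s)) = 0$ and
    $w_\infty(s) \leq D(s,\sigma(s),v^*,w_\infty)$. The first fact makes
    $v^*(s_t)$ a utility process for $\sigma$. Iterating on the second and using
    Assumption~\ref{a:dm} gives $w_\infty = 0$. By Dini's theorem, there is a $j$
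    such that $w := w_{j+1} < 1$ everywhere. Since $w \leq w_j$,
    \begin{equation*}
        D(s,a,v^*,w) \leq w(s) - 1/j + j \gamma(s,a) \quad \text{on } \sG .
    \end{equation*}

    Choose a ball $B$ around $v^*$ in $\vV_c$ so small that, for $v \in B$, we
    have $D(s,a,v,w) \leq D(s,a,v^*,w) + 1/(4j)$ on $\sG$, and
    $j\gamma(s,a) \leq 1/(4j)$ whenever $a$ maximizes $H(s,\cdot,v)$. Let
    $v, v' \in B$ satisfy $|v - v'| \leq cw$. Applying \eqref{eq:seg} at
    maximizers for $v$ and for $v'$ yields
    \begin{equation*}
        |Tv - Tv'| \leq c \big(w - 1/(2j)\big) \leq c \big(1 - 1/(2j)\big) w .
    \end{equation*}
    Since $T^n \ell$ and $T^n h$ converge uniformly, $T^n \vV_c \subset B$ for
    all large $n$. As $T$ is Lipschitz and $\min w > 0$, the Lipschitz constant
    of $T^n$ tends to zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sup}]
    Only the last paragraph in the proof of Lemma~\ref{l:ac} needs a new
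    argument. The function $\zeta_s$ is Borel, and it is bounded because
    $\theta \mapsto D(s,v^\theta,\omega)$ is continuous. By Tonelli's theorem and
    the assumed continuity of $D$, as $\delta \downarrow 0$,
    \begin{equation*}
        D(s, v^\theta, v^{\theta+\delta} - v^\theta)
        \leq \int_\theta^{\theta+\delta} D(s, v^\theta, \dot v^r) \, dr
        = \Delta(s) \int_\theta^{\theta+\delta} \zeta_s(r) \, dr + o(\delta).
    \end{equation*}
    With \eqref{eq:fob} and Lebesgue's differentiation theorem, this gives
    $\eta_s' \leq \zeta_s$ almost everywhere.

    Now define $L_R$ as the supremum over $i$ of the operators \eqref{eq:L}
    formed with $\beta^i$. The proof of Lemma~\ref{l:rule}(i) is unchanged, and
    part (ii) holds for each $i$ and hence for the supremum. A countable supremum
    of kernel operators is order preserving, positively homogeneous and
    subadditive, and it obeys Fatou's inequality. These properties are preserved
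    under composition, so Lemmas~\ref{l:N}--\ref{l:path} remain valid. By
    induction, \eqref{eq:iter} holds with $(D_0 \cdots D_{n-1} \Delta)(s_0)$ on
    the right. This proves the modified Theorem~\ref{t:mvt}. The proof of
    Theorem~\ref{t:main} uses discounting only through that result.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aliprantis and Border(2006)]{ab}
Aliprantis, C.~D. and K.~C. Border (2006): \emph{Infinite Dimensional Analysis},
3rd ed., Springer.

\bibitem[Amann(1976)]{amann}
Amann, H. (1976): ``Fixed point equations and nonlinear eigenvalue problems in
ordered Banach spaces,'' \emph{SIAM Review}, 18, 620--709.

\bibitem[Bertsekas(2017)]{bertsekas}
Bertsekas, D.~P. (2017): ``Regular policies in abstract dynamic programming,''
\emph{SIAM Journal on Optimization}, 27, 1694--1727.

\bibitem[Bich et~al.(2018)]{bdm}
Bich, P., J.-P. Drugeon and L. Morhaim (2018): ``On temporal aggregators and
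dynamic programming,'' \emph{Economic Theory}, 66, 787--817.

\bibitem[Bloise et~al.(2024)]{blv}
Bloise, G., C. Le Van and Y. Vailakis (2024): ``Do not blame Bellman: It is
Koopmans' fault,'' \emph{Econometrica}, 92, 111--140.

\bibitem[Christensen(2022)]{christensen}
Christensen, T.~M. (2022): ``Existence and uniqueness of recursive utilities
without boundedness,'' \emph{Journal of Economic Theory}, 200, 105413.

\bibitem[Dancer and Hess(1991)]{dh}
Dancer, E.~N. and P. Hess (1991): ``Stability of fixed points for
order-preserving discrete-time dynamical systems,'' \emph{Journal f\"ur die reine
und angewandte Mathematik}, 419, 125--139.

\bibitem[Du(1990)]{du}
Du, Y. (1990): ``Fixed points of increasing operators in ordered Banach spaces
and applications,'' \emph{Applicable Analysis}, 38, 1--20.

\bibitem[Epstein and Zin(1989)]{ez}
Epstein, L.~G. and S.~E. Zin (1989): ``Substitution, risk aversion, and the
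temporal behavior of consumption and asset returns: A theoretical framework,''
\emph{Econometrica}, 57, 937--969.

\bibitem[Hansen and Sargent(1995)]{hs}
Hansen, L.~P. and T.~J. Sargent (1995): ``Discounted linear exponential quadratic
Gaussian control,'' \emph{IEEE Transactions on Automatic Control}, 40, 968--971.

\bibitem[Kobylanski(2000)]{kobylanski}
Kobylanski, M. (2000): ``Backward stochastic differential equations and partial
differential equations with quadratic growth,'' \emph{Annals of Probability}, 28,
558--602.

\bibitem[Koopmans(1960)]{koopmans}
Koopmans, T.~C. (1960): ``Stationary ordinal utility and impatience,''
\emph{Econometrica}, 28, 287--309.

\bibitem[Marinacci and Montrucchio(2010)]{mm}
Marinacci, M. and L. Montrucchio (2010): ``Unique solutions for stochastic
recursive utilities,'' \emph{Journal of Economic Theory}, 145, 1776--1804.

\bibitem[Peng, Stachurski and Yang(2026)]{psyang}
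Peng, C., J. Stachurski and J. Yang (2026): ``Dynamic programming without
contractivity,'' arXiv:2606.12777.

\bibitem[Peng, Stachurski and Yeh(2026)]{psyeh}
Peng, C., J. Stachurski and C.-H. Yeh (2026): ``A general theory of dynamic
programming under long run discount conditions,'' arXiv:2612.38181.

\bibitem[Ren and Stachurski(2021)]{rs}
Ren, G. and J. Stachurski (2021): ``Dynamic programming with value convexity,''
\emph{Automatica}, 130, 109641.

\bibitem[Rudin(1987)]{rudin}
Rudin, W. (1987): \emph{Real and Complex Analysis}, 3rd ed., McGraw-Hill.

\bibitem[Simons(1972)]{simons}
Simons, S. (1972): ``A convergence theorem with boundary,'' \emph{Pacific Journal
of Mathematics}, 40, 703--708.

\bibitem[Spear and Srivastava(1987)]{ss}
Spear, S.~E. and S. Srivastava (1987): ``On repeated moral hazard with
discounting,'' \emph{Review of Economic Studies}, 54, 599--617.

\bibitem[Stachurski and Peng(2025)]{sp}
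Stachurski, J. and N. Peng (2025): ``Dynamic programming in ordered vector
space,'' arXiv:2503.06055.

\bibitem[Stachurski and Zhang(2021)]{sz}
Stachurski, J. and J. Zhang (2021): ``Dynamic programming with state-dependent
discounting,'' \emph{Journal of Economic Theory}, 192, 105190; arXiv:1908.08800.

\bibitem[Streufert(1990)]{streufert}
Streufert, P.~A. (1990): ``Stationary recursive utility and dynamic programming
under the assumption of biconvergence,'' \emph{Review of Economic Studies}, 57,
79--97.

\bibitem[Toda(2021)]{toda}
Toda, A.~A. (2021): ``Perov's contraction principle and dynamic programming with
stochastic discounting,'' \emph{Operations Research Letters}, 49, 815--819.

\bibitem[Uzawa(1968)]{uzawa}
Uzawa, H. (1968): ``Time preference, the consumption function, and optimum asset
holdings,'' in \emph{Value, Capital and Growth}, ed. J.~N. Wolfe, Edinburgh
University Press.

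\bibitem[\v{Z}itkovi\'c(2010)]{zitkovic}
\v{Z}itkovi\'c, G. (2010): ``Convex compactness and its applications,''
\emph{Mathematics and Financial Economics}, 3, 1--12.

\end{thebibliography}

\end{document}
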